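# Paying in Reputation for Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organization can pay an adviser, and it can also tell the market how confident she was. We solve the joint design problem for a binary project and a risk-neutral adviser with linear career concerns. Decisions and project outcomes are public. Menus, public statements and nonnegative confidential payments are otherwise unrestricted, and the organization selects the equilibrium. If the adviser does not know her ability, and monotonicity, log-concavity and success-dominance conditions hold, we find in closed form the least cost of every threshold that corrects the career distortion without overshooting. To encourage risk, the organization publishes confidence after success, garbles it after failure, and pays only for failure. When rejected projects are never evaluated, first best needs no money at all if and only if the efficient threshold is at most an explicit bound. Keeping log-concavity and unevaluated rejections, but allowing any private knowledge of ability, we determine exactly when a simple contract with strict incentives and no disclosure is optimal.

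## 1 Introduction

An analyst backs a deal and tells the committee that she gives it one chance in three. A project leader files her odds of approval before a drug trial. Once the result is known, the employer has two decisions to make: what to pay, and whether to let outsiders know what the adviser had said. The second decision costs nothing, but it changes her career prospects, and therefore the advice she gives.

Lukyanov, Vlasova and Ziskelevich (2025), henceforth LVZ, study the first decision. Their adviser is too cautious because failures are visible and rejected projects are not. Among contracts with one payment for each of three public histories, the cheapest remedy pays after failure, and full correction is never worth its cost. They also compare two ways of disclosing an internal veto. This raises a larger question. If the organization designs both pay and the public record, but cannot hide decisions or outcomes, how much of the career distortion has to be corrected with money?

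The answer depends on who collects the credit for success. Under a fixed record, every successful adviser gets the same reputation. Nobody then has a reason to give up failure protection, so everybody takes it. If reported confidence is published after success, the credit goes mainly to those who were sure, and they will accept worse terms after failure to obtain it. Protection can be kept for those who expressed doubt. That protection can itself be reputational, since a failure is less damaging to an adviser known to have called the project a long shot.

Our main result, Theorem 1, gives the least cost over all mechanisms of any threshold that corrects the distortion without overshooting. It assumes that the adviser does not know her ability, that being right with more confidence is better news about ability, that the log-odds of success have a log-concave density, and that a success is worth at least as much to her as safety. The cost equals that of the best contract without menus or disclosure, less an explicit covariance, and it is zero when the covariance is the larger term. The theorem allows any probability that the quality of a rejected project is later observed. It therefore covers both LVZ and the standard model of reputational advice, in which the state is always revealed.

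Two conclusions follow when rejected projects are never observed. First, disclosure alone implements first best on a nonempty interval of efficient thresholds, namely those of projects with a sufficiently large upside (Corollary 1). Second, suppose the adviser can withhold a project and one further single-crossing condition holds, as it does in the LVZ model. We then find the organization's optimum among all mechanisms, including random approval (Theorem 2). LVZ's optimal threshold can equal laissez faire and never equals first best. Ours can equal first best and never equals laissez faire.

We then take up the extension that LVZ propose, privately known ability, again with rejected projects unobserved. Theorem 3 allows any relation between ability and the adviser's information. Under log-concavity, and provided the simple contract gives strict incentives away from the threshold, secrecy is always optimal against excessive boldness. Against excessive caution it is optimal if and only if an explicit test holds. Moreover, if the adviser knows her ability and abler advisers are more confident about the projects they launch, disclosure without money cannot move the threshold.

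All results concern the organization's preferred equilibrium. LVZ show that their contract has a unique nonpooling equilibrium, and we make no such claim for our mechanisms.

### Related literature

The first related literature studies decisions distorted by career concerns (Holmström, 1999; Holmström and Ricart i Costa, 1986; Chen, 2015). Payment after poor results appears in Caruana and Celentani (2002). The selection argument for it is due to Meunier and Ponssard (2024) and LVZ. We show that it survives when disclosure is designed, as a way of supplying whatever incentive disclosure cannot.

The second concerns transparency in advice. Ottaviani and Sørensen (2006) show that reputation generally prevents truthful public reporting, and Prat (2005) shows that hiding the action can help. Here the action cannot be hidden. The useful instrument is to add information, in an amount that depends on the outcome.

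The third treats ratings as incentives (Wolitzky, 2012; Rayo, 2013; Hörner and Lambert, 2021) and studies mechanisms whose disclosures matter afterwards (Dworczak, 2020; Bos and Pollrich, 2025). The closest in method is Saeedi and Shourideh (2026), who describe monotone expected reputations by majorization in a moral hazard problem; see also Doval and Smolin (2024). We use that idea through a theorem of Kleiner, Moldovanu and Strack (2021). Our problem has two majorization constraints, one for each outcome, linked by the incentive to report a belief truthfully and relaxed by payments. The envelope and ironing steps are standard (Savage, 1971; Myerson, 1981), and a covariance step in Theorem 3 resembles that of Corrao and Dai (2023). Cowgill (2026) prices belief elicitation for approval rules without a reputational audience.

Section 2 presents the model and Section 3 the distortion. Section 4 finds the least-cost mechanism, Section 5 the optimal target, and Section 6 treats privately known ability. Section 7 gives numbers and Section 8 concludes. Proofs are in the Appendix.

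## 2 Model

### 2.1 Information

Project quality is $\omega\in\{1,0\}$. Ability $\theta$ is bounded and independent of $\omega$. We measure ability in money, relative to the prior, by $y=\gamma(\theta-\mathbb E\theta)$ with $\gamma>0$. The adviser observes a signal $x$. Her confidence $p=\Pr(\omega=1\mid x)$ has distribution $F$, with a continuous positive density $f$ on $[\underline c,\overline c]\subset(0,1)$. Let
$$m_\omega(x)=\mathbb E[y\mid x,\omega]$$
be her reputation if both the signal and the state were public.

**Assumption 1 (Unknown accuracy).** $\mathbb E[y\mid x]=0$. The functions $m_1$ and $m_0$ depend on $x$ only through $p$ and are continuous in $p$. The first is strictly increasing and the second strictly decreasing.

**Assumption 2 (Log-concavity).** Given $\omega=0$, the log-odds $\log\frac p{1-p}$ have a log-concave density.

The leading example of Assumption 1 is the *linear family*
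$$m_1(p)=\kappa\frac{p-\pi}{p},\qquad m_0(p)=-\kappa\frac{p-\pi}{1-p},\qquad \pi=\mathbb Ep,\quad\kappa>0. \tag{1}$$
The LVZ model is the member with $\pi=1/2$ and $p$ uniform. It satisfies Assumption 2, because the density of the log-odds $\lambda$ is proportional to $e^\lambda/(1+e^\lambda)^3$.

### 2.2 Advice, outcomes, and payoffs

A launched project yields the organization $G>0$ if it succeeds and $-L<0$ if it fails. The safe action yields zero. We assume that $c^{FB}=L/(G+L)$ lies in $(\underline c,\overline c)$.

The adviser has an aligned stake of size $s\ge0$. She gains $g=s(1-c^{FB})$ from a success and loses $\ell=sc^{FB}$ from a failure. The expected gains from launching, for the organization and the adviser, are
$$v(p)=(G+L)(p-c^{FB}),\qquad e(p)=s(p-c^{FB}).$$

The decision is public, and a launch reveals the state. After the safe action, the state becomes public with probability $\eta\in[0,1]$, independently of everything else. LVZ have $\eta=0$. The *history* consists of the decision and the state, if revealed.

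The adviser maximizes the expected sum of her stake, her payment $t\ge0$, and her reputation $\mu$, which is the market's expectation of $y$. As in LVZ, payments come on top of a fixed salary.

**Assumption 3 (Success dominance).** $g+(1-\eta)m_1(\underline c)\ge0$.

For $\eta=0$ this is the weak form of LVZ's uniform success dominance. For $\eta=1$ it is vacuous.

### 2.3 Timing and equilibrium

1. The organization commits to a mechanism. This is a set of messages and, for each message, a launch probability and a history-dependent lottery over public statements and payments.
2. The adviser observes $x$ and privately sends a message.
3. The decision is taken and the history is realized.
4. The market sees the *record*, which is the history and the statement. The payment is made confidentially.

In equilibrium the adviser's possibly mixed message is optimal for almost every $x$, and $\mu=\mathbb E[y\mid\text{record}]$ almost surely. A mechanism *supports* $c\in(\underline c,\overline c)$ if it has an equilibrium in which, almost surely, the project is launched exactly when $p\ge c$. Its cost is the expected payment.

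## 3 Career concerns and laissez faire

For a target $c$, define
$$\begin{aligned}
P_+(c)&=\Pr(p\ge c,\ \omega=1),& P_-(c)&=\Pr(p\ge c,\ \omega=0),& Q_\omega(c)&=\Pr(p<c,\ \omega),\\
\mu_+(c)&=\mathbb E[y\mid p\ge c,\ \omega=1],&\mu_-(c)&=\mathbb E[y\mid p\ge c,\ \omega=0],&\nu_\omega(c)&=\mathbb E[y\mid p<c,\ \omega].
\end{aligned}$$
We omit the argument when it is clear. The subscripts in $\mathbb E_\pm$ and $\operatorname{Cov}_\pm$ denote conditioning on a successful or failed launch.

Suppose Assumption 1 holds and no statements are made. The marginal adviser's expected reputations from launching and from safety are
$$r_R=c\mu_++(1-c)\mu_-,\qquad r_S=\eta\{c\nu_1+(1-c)\nu_0\}.$$
Since $m_1$ is increasing and $\mathbb E[y\mid\omega=1]=0$, we have $\mu_+>0$. Writing $\bar p=\mathbb E[p\mid p\ge c]$, we also have $\bar p\mu_++(1-\bar p)\mu_-=0$. Hence $\mu_-<0$ and
$$r_R=-(\bar p-c)(\mu_+-\mu_-)<0.$$
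In the same way $r_S\le0$.

Following LVZ, define the career wedge and the incentive deficit by
$$K(c)=r_S-r_R,\qquad D(c)=K(c)-e(c).$$
Laissez-faire cutoffs solve $D(c)=0$. Call a target *corrective* if $e(c)D(c)\ge0$, that is, if $e(c)$ lies between $0$ and $K(c)$. First best is always corrective. In LVZ the corrective targets are those between first best and laissez faire. If $s=0$, all targets are corrective.

When $D>0$, LVZ's contract pays $D/(1-c)$ after every failure and costs $P_-D/(1-c)$.

## 4 Least-cost incentives and disclosure

Define
$$\varphi(p)=\frac{P_-(p)}{p(1-p)^2f(p)},\qquad \psi(p)=\frac{Q_1(p)}{p^2(1-p)f(p)}.$$
The function $\varphi$ is the inverse hazard rate of the log-odds in the bad state. It measures the rent left to more confident advisers when the adviser with confidence $p$ is promised one more unit after success. Under Assumption 2, $\varphi$ is strictly decreasing and $\psi$ is strictly increasing. The value of disclosure on the two sides of the target is
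$$\Lambda_R(c)=-P_+\operatorname{Cov}_+(m_1,\varphi)>0,\qquad
\Lambda_S(c)=-\eta Q_0\operatorname{Cov}(m_0,\psi\mid p<c,\ \omega=0)\ge0 .$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and $c$ is corrective. The least cost of supporting $c$, over all mechanisms, is attained and equals*
$$C(c)=\begin{cases}\Big[\dfrac{P_-(c)D(c)}{1-c}-\Lambda_R(c)\Big]_+&\text{if }D(c)\ge0,\\[3mm]
\Big[\dfrac{Q_1(c)\,|D(c)|}{c}-\Lambda_S(c)\Big]_+&\text{if }D(c)<0.\end{cases} \tag{2}$$
*If $D(c)\ge0$, let $\alpha$ be the largest number in $[0,1]$ with $\alpha\Lambda_R\le P_-D/(1-c)$. One least-cost mechanism asks the adviser for her confidence and proceeds as follows.*

1. *After safe advice it says nothing and pays nothing.*
2. *After success it publishes the report with probability $\alpha$ and pays nothing.*
3. *After failure it publishes a garbling of the report and pays an amount that is nonincreasing in the report.*

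*If also $C(c)>0$, then in every least-cost mechanism the record after success reveals $p$, only failures are paid, and statements after safe advice do not affect reputation. If $D(c)<0$, the same conclusions hold with the two actions and the two states exchanged.*

The lower bound comes from an accounting identity. Let $w_1(p)$ be the reputation plus pay that an adviser expects after success. Let $U(c)$ be the reputation plus pay that the marginal adviser expects from launching. Truthful reporting forces the expected payment to launching advisers to equal
$$T_R=\frac{P_-}{1-c}\{U(c)-r_R\}+P_+\mathbb E_+[(w_1-\mu_+)\varphi]. \tag{3}$$
The first term is at least LVZ's cost. Success pay only raises the second. Disclosure leaves average reputation unchanged but moves it toward confident advisers, for whom $\varphi$ is small. Full disclosure moves as much as Bayes' rule permits.

The other half of the proof shows that the bound can be reached. Truthfulness dictates what each adviser must receive after failure, and this may be less than her reputation under full disclosure. The organization cannot fine her. We show that, whenever the total bill is nonnegative, a garbling of the report brings every adviser's reputation down far enough. Thus a continuum of limited-liability constraints reduces to the positive part in (2).

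The next two results identify when no money is needed. Let
$$I(c)=\int_c^{\overline c}m_1(p)\frac{P_-(p)}{(1-p)^2}\,dp .$$

**Corollary 1.** *Suppose Assumptions 1–3 hold and $\eta=0$. The function $I$ has a unique zero $\tilde c$ in $(\underline c,\overline c)$. The least cost of first best is $[I(c^{FB})]_+$, and it is zero if and only if $c^{FB}\le\tilde c$.*

The bound $\tilde c$ depends neither on the stakes nor on the career weight $\gamma$. In the linear family it lies below the prior $\pi$ and depends only on $F$. For such projects the marginal launch is a long shot, and the record can credit the adviser for having said so.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, the state is always revealed, and the adviser has no material stake. A target $c$ can be supported without payments if and only if*
$$-\frac{c\,\Lambda_S(c)}{Q_1(c)}\le K(c)\le\frac{(1-c)\Lambda_R(c)}{P_-(c)} .$$
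*These targets include a neighborhood of every laissez-faire cutoff.*

When $\eta=0$, log-concavity is needed only for the optimality of *full* disclosure. Iron $\varphi$ on $[c,\overline c]$ as follows. Write it as a function of the quantile of $p$ among successful launches, integrate, take the least concave majorant, and differentiate. Call the result $\bar\varphi$.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold and $\eta=0$. For every corrective target, (2) holds with $\bar\varphi$ in place of $\varphi$ in $\Lambda_R$. It is attained by the mechanism of Theorem 1, modified to pool reports within each ironing interval after success.*

## 5 The organization's target

In this section $\eta=0$, and the organization maximizes expected project value less pay. It may use any launch rule, including random and nonmonotone ones. The adviser can always withhold a project: some message leads to the safe action for sure. Every safe record leaves her reputation at the prior, as Bayes' rule requires on path under Assumption 1.

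Define
$$J(c)=I(c)-\frac{e(c)P_-(c)}{1-c},\qquad
\Gamma(p)=\frac{p\,\varphi(p)\{g+m_1(p)\}}{p-c^{FB}}\quad(p>c^{FB}).$$
For corrective targets, $C=[J]_+$. We require $\Gamma$ to be strictly decreasing. In the linear family this follows from Assumptions 2 and 3, because
$$\Gamma(p)=\varphi(p)\left[g+\kappa+\frac{c^{FB}\{g+m_1(c^{FB})\}}{p-c^{FB}}\right].$$
Let $c^\dagger$ be the smallest $c\ge c^{FB}$ with $J(c)\le0$. This is the best threshold available without money. Let $\hat c$ solve $\Gamma(\hat c)=G+L+s$.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $\eta=0$, the adviser can withhold, and $\Gamma$ is strictly decreasing. The mechanism of Theorem 1 for the target*
$$c^*=\min\{c^\dagger,\hat c\}$$
*is optimal among all mechanisms. Every optimal mechanism launches, almost surely, exactly when $p\ge c^*$. The cutoff $c^*$ is strictly below every laissez-faire cutoff, and there are three cases.*

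1. *If $c^{FB}\le\tilde c$, the organization attains first best and pays nothing.*
2. *If $c^{FB}<c^\dagger\le\hat c$, it corrects the distortion partially and pays nothing.*
3. *If $\hat c<c^\dagger$, it corrects the distortion partially and spends $J(\hat c)>0$ on failures.*

The organization uses disclosure first and money only when disclosure is exhausted. LVZ's argument against full correction rests on correction being costly at the margin. It applies in cases 2 and 3, and its premise fails in case 1.

## 6 Privately known ability

We keep $\eta=0$ and drop Assumptions 1 and 3. The signal may now reveal ability fully or partly, and the mechanism may ask about it. Set $r_S=\mathbb E[y\mid p<c]$ and define $D$ as before.

The *simple contract* makes no statements. It pays $D/(1-c)$ after failure if $D>0$, and $|D|$ after safe advice if $D\le0$. Call it *strict* if it makes the gain from launching strictly increasing in $p$. Let $\underline m$ be the essential infimum of $m_1(x)$ on $\{p\ge c\}$, and let $\hat\varphi(k)=\mathbb E[\varphi(p)\mid p\ge k,\ \omega=1]$.

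**Theorem 3.** *Let $\eta=0$ and fix a target $c$. For parts 1 and 2, suppose Assumption 2 holds and the simple contract is strict.*

1. *If $D(c)\le0$, the simple contract is least-cost among all mechanisms.*
2. *If $D(c)>0$, it is least-cost among all mechanisms if and only if*
$$\{\mu_+(k)-\underline m\}\,\hat\varphi(c)\le\{\mu_+(c)-\underline m\}\,\hat\varphi(k)\quad\text{for all }k\in(c,\overline c). \tag{4}$$
3. *If $\mathbb E[y\mid p,\ \omega=0]$ is nondecreasing on $[c,\overline c]$, then $c$ can be supported without payments only if $D(c)=0$.*

Part 1 covers excessive risk taking of the kind studied by Chen (2015). Any menu makes the marginal launch more attractive relative to the average one, so menus cannot help to discourage launches.

Condition (4) is demanding. Since $\hat\varphi$ is strictly decreasing, it fails whenever $\mu_+(k)>\mu_+(c)$ for some $k>c$. If confident success is more impressive than average success, a flat payment for failure is therefore not optimal, whatever the adviser knows about herself.

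Part 3 marks the limit of Corollary 1. If the adviser knows her ability, then $\mathbb E[y\mid p,\omega=0]=\mathbb E[y\mid p]$. When this rises with confidence, expressing doubt does not excuse a failure, and disclosure can help only in combination with money.

## 7 Numerical illustration

In the LVZ benchmark, $p$ is uniform on $[1/4,3/4]$ and (1) holds with $\kappa=.3$. Then $I(c)=.3\{M(3/4)-M(c)\}$, where
$$M(p)=p-\tfrac12\log p-\tfrac1{32}\Big(\frac1{1-p}-\log\frac p{1-p}\Big).$$
With $\eta=0$ and $g=.4$, the costs are as follows.

| Stakes | Target | LVZ contract | Least cost |
|---|---|---|---|
| $G=L=10$ | first best, $1/2$ | .00750 | .00573 |
| $G=L=10$ | LVZ optimum, $.5077$ | .00508 | .00347 |
| $G=2L$ | first best, $1/3$ | .00601 | 0 |

For $G=L=10$ the laissez-faire cutoff is $.5251$. Disclosure alone reaches $c^\dagger\approx.5202$, and the optimum is $\hat c\approx.5072$.

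The bound in Corollary 1 is $\tilde c\approx.363$, so first best is free when $1.76\le G/L<3$. In the last row of the table, confidence is published after about 65 percent of successes.

If instead $\eta=1$ and $s=0$, the only interior laissez-faire cutoff is $1/2$. Disclosure alone then supports targets from about $.404$ to $.596$.

## 8 Conclusion

Under our assumptions, an organization that wants more of an action should publish the adviser's confidence when that action proves right, protect her when it proves wrong, and say nothing about the other action. Money is needed only for the part of the deficit that disclosure leaves uncovered, and for an explicit range of projects there is no such part.

The analysis has three limits. The organization must commit to its statements, and the market must read them as intended; other equilibria may exist. Career values are linear and the adviser's information is exogenous. Finally, with privately known ability we determine when the simple contract can be improved, but not the least cost when it can.

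## Appendix

### A Incentives and rents

We use Chebyshev's covariance inequality throughout. A nondecreasing and a nonincreasing function of $p$ have nonpositive covariance. If one is strictly monotone, the covariance is zero only if the other is almost surely constant. We ignore mechanisms of infinite cost.

**Lemma 1.** *Under Assumption 2, $\varphi$ is strictly decreasing and $\psi$ is strictly increasing.*

*Proof.* The density of the log-odds $\lambda$ in the bad state is proportional to $n(\lambda)=p(1-p)^2f(p)$. Let $\bar\lambda$ be the top of its support. Then
$$\varphi=\int_0^{\bar\lambda-\lambda}\frac{n(\lambda+z)}{n(\lambda)}\,dz .$$
The integrand is positive and, by log-concavity, nonincreasing in $\lambda$. The range of integration shrinks strictly as $\lambda$ rises. The density in the good state is proportional to $e^\lambda n(\lambda)$, which is also log-concave, so the symmetric argument applies to $\psi$. ∎

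Fix an equilibrium. Let $a_\omega(x)$ be the adviser's expected total payoff given $x$ and $\omega$.

**Lemma 2.** *There is a convex function $V$ on $(\underline c,\overline c)$ such that, almost surely, her expected payoff is $V(p)$ and*
$$a_1=V+(1-p)V',\qquad a_0=V-pV' .$$
*Thus $a_1$ and $a_0$ depend only on $p$. The first is nondecreasing, the second is nonincreasing, and $\big(V/(1-p)\big)'=a_1/(1-p)^2$ almost everywhere.*

*Proof.* An adviser with confidence $p$ who imitates $x'$ obtains $pa_1(x')+(1-p)a_0(x')$. Let $V$ be the supremum of these lines over a probability-one set of signals at which play is optimal. Then $V$ is convex, and the line of each such $x$ touches it at $p(x)$. At almost every $p$ the function $V$ is differentiable, so that line is its tangent. The values of the tangent at $1$ and $0$ are $a_1$ and $a_0$, and convexity makes them monotone. ∎

Now suppose the equilibrium supports $c$. For $p\ge c$, let $w_\omega(p)$ be expected reputation plus pay in state $\omega$, and let $U=V-e$. Then $U=pw_1+(1-p)w_0$, and Lemma 2 gives
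$$\frac{U(p)}{1-p}=\frac{U(c)}{1-c}+\int_c^p\frac{w_1(r)}{(1-r)^2}\,dr. \tag{5}$$
Multiply by $1-p$, integrate against $F$, and reverse the order of integration:
$$\int_c^{\overline c}U\,dF=\frac{P_-}{1-c}U(c)+P_+\mathbb E_+[w_1\varphi]. \tag{6}$$
Equation (5) remains true if, for constants $n_1$ and $n_0$, we subtract $pn_1+(1-p)n_0$ from $U$ and $n_1$ from $w_1$. Hence
$$\int_c^{\overline c}U\,dF-P_+n_1-P_-n_0=\frac{P_-}{1-c}\{U(c)-cn_1-(1-c)n_0\}+P_+\mathbb E_+[(w_1-n_1)\varphi]. \tag{7}$$
Average reputation after success and failure is $\mu_+$ and $\mu_-$. Taking these as $n_1$ and $n_0$ proves (3).

**Lemma 3.** *Under Assumption 2, $U(c)\ge r_R$. Equality requires $w_1$ and $w_0$ to be constant.*

*Proof.* Take $n_1=\mathbb E_+w_1\ge\mu_+$ and $n_0=\mathbb E_-w_0\ge\mu_-$ in (7). The left side is zero, and the last term is $P_+\operatorname{Cov}_+(w_1,\varphi)\le0$. So $U(c)\ge cn_1+(1-c)n_0\ge r_R$. Equality requires $w_1$ to be constant. Then $U$ is affine by (5), so $w_0$ is constant too. ∎

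### B Feasible reputations

Given $(x,\omega)$, the record is independent of $y$. Two facts follow.

First, after either outcome $h\in\{+,-\}$, with corresponding state $\omega$,
$$\operatorname{Var}_h(\mu)=\operatorname{Cov}_h(\mu,y)=\operatorname{Cov}_h\big(\mathbb E[\mu\mid x,h],\,m_\omega(x)\big). \tag{8}$$

Second, suppose Assumption 1 holds. For any launch rule and any bounded nonincreasing function $\chi$ of $p$,
$$\mathbb E_+[\mu\chi]\ge\mathbb E_+[m_1\chi]. \tag{9}$$
Indeed, $\mu=\mathbb E[m_1\mid\text{record}]$ after success, so the difference is $-\mathbb E_+\operatorname{Cov}(m_1,\chi\mid\text{record})\ge0$. If $\chi$ is strictly decreasing, equality holds only if the record reveals $p$.

For the construction we need the following published result.

**Fact (Kleiner, Moldovanu and Strack, 2021, Proposition 1 and Theorem 1).** *Let $m$ and $u$ be nondecreasing integrable functions on $[0,1]$. Suppose $\int_0^\tau u\ge\int_0^\tau m$ for all $\tau$, with equality at $\tau=1$. Then $u$ is, almost everywhere, a mixture of functions each obtained by replacing $m$ with its average on each of countably many disjoint intervals.*

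Each function $b$ in the mixture is a conditional expectation of $m$. Suppose we draw $b$ independently and publish its value at the report. The market's expectation of $m$ is then the published value, and the adviser's expected reputation is $u$. The null set of exceptional reports can be removed from the menu.

**Lemma 4.** *Suppose Assumption 1 holds. Let $u(p)$, $p\ge c$, be the expected reputation generated by some statement rule after success under truthful reports, and suppose $u$ is nondecreasing. Define $U$ by (5), with $w_1=u$ and a given value $U(c)\le0$. Suppose $\int_c^{\overline c}U\,dF\ge0$.*

*Then there are a statement rule and a nonnegative, nonincreasing payment after failure such that, with no pay after success, truthful reporting is optimal among reports in $[c,\overline c]$ and yields $U$. The cost is $\int_c^{\overline c}U\,dF$.*

*Proof.* **Step 1: incentives.** Put $w_0=(U-pu)/(1-p)$. By (5), the loss to type $p$ from reporting $p'$ is
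$$U(p)-\{pu(p')+(1-p)w_0(p')\}=(1-p)\int_{p'}^p\frac{u(r)-u(p')}{(1-r)^2}\,dr\ge0 .$$
So truthful reporting is optimal, $U$ is convex, and $w_0$ is nonincreasing. It remains to deliver $w_0$ as reputation plus nonnegative pay.

**Step 2: tail inequalities.** Since $U$ is convex and $U(c)\le0$, the set $\{U\le0\}$ is an interval starting at $c$. Together with $\int_c^{\overline c}U\,dF\ge0$, this gives $\int_k^{\overline c}U\,dF\ge0$ for every $k\ge c$.

Inequality (9) with $\chi=-\mathbf 1\{p\ge k\}$ gives $\int_k^{\overline c}p(u-m_1)\,dF\le0$. Assumption 1 gives $(1-p)m_0=-pm_1$. Therefore
$$\int_k^{\overline c}(1-p)(w_0-m_0)\,dF=\int_k^{\overline c}U\,dF-\int_k^{\overline c}p(u-m_1)\,dF\ge0. \tag{10}$$

**Step 3: separating reputation from pay.** At $k=c$, (10) says that $\mathbb E_-w_0\ge\mu_-$. By continuity there is $\xi$ such that $u_0=\min\{w_0,\xi\}$ has mean $\mu_-$ after failure. Let
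$$N(k)=\int_k^{\overline c}(1-p)(u_0-m_0)\,dF ,$$
so that $N(c)=0$. Choose $k_0$ with $u_0=\xi$ below $k_0$ and $u_0=w_0$ above it.

For $k\ge k_0$, (10) gives $N(k)\ge0$. On $(c,k_0)$, the derivative of $N$ has the sign of $m_0(k)-\xi$, which is decreasing. Thus $N$ is quasiconcave on $[c,k_0]$. It is nonnegative at both ends, and hence throughout.

**Step 4: the statement.** Index failed advisers by their quantile, starting from the most confident. Both $m_0$ and $u_0$ are nondecreasing in this index. The conditions $N\ge0$ and $N(c)=0$ are the hypotheses of the Fact, so some statement rule delivers $u_0$. Pay $[w_0-\xi]_+$, which is nonincreasing in $p$. Launching advisers have average reputation zero, so the cost is $\int_c^{\overline c}U\,dF$. ∎

### C Least-cost support

**Proof of Theorem 1.** *The safe side.* Let $U_S=V$ on $p\le c$, and let $T_S$ be the expected payment to safe advisers. If the state is not revealed, the record is independent of $y$ given $x$, so $\mu=0$ by Assumption 1. Expected reputation in each state is therefore $\eta$ times its value when the state is revealed.

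Exchanging $(\omega,p)$ with $(1-\omega,1-p)$ preserves Assumptions 1 and 2. Consequently (3), (9) and Lemma 3 apply to the safe side, with $\eta y$ in place of $y$ and $\psi$ in place of $\varphi$. If $\eta>0$, so does Lemma 4, since a state-contingent payment can be scaled by $1/\eta$ and made when the state is revealed.

*Lower bound.* Payments are nonnegative, so (9) gives
$$\mathbb E_+[w_1\varphi]\ge\mathbb E_+[\mu\varphi]\ge\mathbb E_+[m_1\varphi]. \tag{11}$$
By (3) and its counterpart on the safe side,
$$T_R\ge\frac{P_-}{1-c}\{U(c)-r_R\}-\Lambda_R,\qquad T_S\ge\frac{Q_1}{c}\{U_S(c)-r_S\}-\Lambda_S. \tag{12}$$
Continuity of $V$ gives $U(c)+e(c)=U_S(c)$, that is,
$$\{U(c)-r_R\}-\{U_S(c)-r_S\}=D .$$
Both terms in braces are nonnegative by Lemma 3. So the first is at least $D$ and the second is at least $-D$. Since $T_R,T_S\ge0$, (12) shows that the cost is at least (2).

*Attainment when $D\ge0$.* Say and pay nothing after safe advice. After success, publish the report with probability $\alpha$, so that $u=\alpha m_1+(1-\alpha)\mu_+$. Set $U(c)=r_S-e(c)$.

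We have $U(c)\le0$. If $D>0$, this holds because $r_S\le0$ and $e(c)\ge0$ at a corrective target. If $D=0$, then $U(c)=r_R<0$. By (7),
$$\int_c^{\overline c}U\,dF=\frac{P_-D}{1-c}-\alpha\Lambda_R=C(c)\ge0 .$$
Lemma 4 supplies the statement and payment after failure.

It remains to check the choice between the two actions. The payoff from safety is the line $\eta\{p\nu_1+(1-p)\nu_0\}$. It meets the payoff line of the launch report $c$ at $p=c$. The launch line is weakly steeper, because the values of the two lines at $p=1$ satisfy
$$g+u(c)\ge g+m_1(c)\ge g+\nu_1\ge\eta\nu_1 ,$$
where the last step uses Assumption 3. Types above $c$ therefore prefer launching. Every higher report has a line that is weakly steeper still and weakly lower at $c$, so types below $c$ prefer safety.

*Attainment when $D<0$.* A corrective target now has $e(c)\le0$, so $r_S<r_R<0$ and $\eta>0$. Say and pay nothing after a launch. Use the exchanged construction on the safe side, with $U_S(c)=r_R+e(c)\le0$.

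The slope condition compares values at $p=0$. The safe report $c$ gives at least $\eta m_0(c)$ there, and a launch gives $\mu_--\ell$. The condition holds because $\eta m_0(c)\ge\eta\mu_-\ge\mu_--\ell$.

*Necessity.* Let $D\ge0$ and $C(c)>0$. A least-cost mechanism must have $T_S=0$, $U_S(c)=r_S$, and equality throughout (11). The first equality in (11) rules out pay after success, since $\varphi>0$ on $[c,\overline c)$. The second forces the record to reveal $p$.

By Lemma 3, expected payoffs in each state are constant on the safe side. As $T_S=0$, these payoffs are expected reputations. The safe-side version of (8) then shows that $\mu$ is constant after each safe history. The case $D<0$ is symmetric. ∎

**Proof of Corollary 1.** With $\eta=0$, apply (6) and (7) to $w_1=m_1$ and $U(c)=-e(c)$. This gives
$$\frac{P_-D}{1-c}-\Lambda_R=I(c)-\frac{e(c)P_-}{1-c}=J(c). \tag{13}$$
At first best $e=0$ and $D=K>0$, so the cost is $[I(c^{FB})]_+$.

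Since $\mathbb E[m_1\mid\omega=1]=0$, we have
$$I(\underline c)=\Pr(\omega=1)\operatorname{Cov}(m_1,\varphi\mid\omega=1)<0 .$$
The function $I$ increases strictly while $m_1<0$. It then decreases strictly to $I(\overline c)=0$. So it has exactly one interior zero, which lies below the zero of $m_1$. ∎

**Proof of Corollary 2.** Assumption 3 holds, every target is corrective, and $D=K$. The inequalities state that (2) is zero. Their outer terms are continuous, with the left one negative and the right one positive. They therefore hold near every zero of $K$. ∎

**Proof of Proposition 1.** With $\eta=0$ we have $K>0$, so corrective targets have $D\ge0$. Safe advisers receive $\mu+t=t\ge0$. Hence $V(c)\ge0$ and $U(c)-r_R\ge D$.

By construction, $\bar\varphi$ is nonnegative and nonincreasing, has the same mean as $\varphi$ after success, and has weakly smaller upper-tail integrals. Since $w_1$ is nondecreasing, (9) gives
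$$\mathbb E_+[w_1\varphi]\ge\mathbb E_+[w_1\bar\varphi]\ge\mathbb E_+[\mu\bar\varphi]\ge\mathbb E_+[m_1\bar\varphi].$$
The lower bound follows from (3).

Let $\bar m_1$ be $m_1$ averaged over each ironing interval. It is nondecreasing, and pooling those intervals generates it. On each such interval, $\bar\varphi$ equals the average of $\varphi$. Elsewhere the two agree. Hence $\mathbb E_+[\bar m_1\varphi]=\mathbb E_+[m_1\bar\varphi]$. The construction in Theorem 1 now applies with $u=\alpha\bar m_1+(1-\alpha)\mu_+$, since Lemma 4 does not use Assumption 2. ∎

### D The organization's optimal cutoff

**Proof of Theorem 2.** Take any mechanism and equilibrium. Let $q(x)$ be the launch probability and $T$ the expected payment. Withholding guarantees $V\ge0$. Integrating Lemma 2 from $\underline c$, as in (6), gives
$$\mathbb EV\ge\mathbb E[\mathbf 1\{\omega=1\}\varphi\,a_1].$$
Reputation is zero after safety, and pay is nonnegative. Using (9),
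$$\mathbb EV\ge\mathbb E[\mathbf 1\{\text{success}\}\varphi\,(g+\mu)]\ge\mathbb E[q\,p\,\varphi\,(g+m_1)].$$
Since $\mathbb E\mu=0$, we have $T=\mathbb EV-\mathbb E[qe]$. Therefore
$$T\ge\mathbb E[qj],\qquad\text{where }j(p)=p\varphi(p)\{g+m_1(p)\}-e(p).$$
As also $T\ge0$, for every $\beta\in[0,1]$ the organization's payoff satisfies
$$\mathbb E[qv]-T\le\mathbb E[qv]-\beta T\le\mathbb E[q(v-\beta j)]. \tag{14}$$

Equation (6), applied to $U=e$ and $w_1=g$, shows that $J(c)=\int_c^{\overline c}j\,dF$. Assumption 3 implies $s>0$ and $g+m_1>0$ above $\underline c$. Thus $j>0$ on $(\underline c,c^{FB}]$. Above $c^{FB}$,
$$j=(p-c^{FB})(\Gamma-s),$$
and $\Gamma$ falls continuously from $+\infty$ to $0$. So $\hat c$ exists and is unique. Also $J<0$ just below $\overline c$, so $c^\dagger$ is interior or equals $c^{FB}$. By Corollary 1, $c^\dagger=c^{FB}$ exactly when $c^{FB}\le\tilde c$.

If $c^\dagger=c^{FB}$, Theorem 1 gives first best at no cost. This is optimal, and every optimum has the first-best launch rule.

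Otherwise $c^*>c^{FB}$ and $J\ge0$ on $[c^{FB},c^*]$. Set
$$\beta=\frac{G+L}{\Gamma(c^*)-s},$$
which lies in $(0,1]$ because $c^*\le\hat c$. On $(\underline c,c^{FB}]$ we have $v-\beta j<0$. Above $c^{FB}$,
$$v-\beta j=\beta(p-c^{FB})\{\Gamma(c^*)-\Gamma(p)\}.$$
The right side of (14) is therefore maximized by $q=\mathbf 1\{p\ge c^*\}$, uniquely up to null sets. The maximum is
$$\int_{c^*}^{\overline c}v\,dF-\beta J(c^*).$$
Either $c^*=\hat c$ and $\beta=1$, or $c^*=c^\dagger$ and $J(c^*)=0$. In both cases $\beta J(c^*)=J(c^*)$.

By (13) and $\Lambda_R>0$, we have $D>0$ on $[c^{FB},c^*]$. So $c^*$ is corrective, and Theorem 1 attains the bound.

Finally, a laissez-faire cutoff has $e=K>0$, so it exceeds $c^{FB}$. In every case $D>0$ on $[c^{FB},c^*]$, so it exceeds $c^*$. ∎

### E Privately known ability

**Proof of Theorem 3.** Appendix A and (8) do not use Assumption 1. With $\eta=0$, the payoff from safe advice does not depend on the state, so $V$ is constant below $c$. Safe advisers have average reputation $r_S$. Hence
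$$T_S=F(c)\{V(c)-r_S\}\ge0. \tag{15}$$

*Part 1.* By Lemma 3, $V(c)=e(c)+U(c)\ge e(c)+r_R=r_S-D$. So the cost is at least $F(c)|D|$, which is the cost of the simple contract.

*Part 2, sufficiency.* By (15), $U(c)-r_R\ge D$. In view of (3), it is enough to show that $\mathbb E_+[\delta\varphi]\ge0$, where $\delta=w_1-\mu_+$ is nondecreasing in $p$.

If $\mu_+=\underline m$, then $m_1$ is almost surely constant among launching advisers. So $\mu=\mu_+$ after success, and $\delta\ge0$.

Otherwise put
$$n(x)=\frac{m_1(x)-\underline m}{\mu_+-\underline m}\ge0,$$
which has mean one after success. Nonnegative pay and (8) give
$$\mathbb E_+[\delta n]\ge\mathbb E_+[(\mu-\mu_+)n]=\frac{\operatorname{Var}_+(\mu)}{\mu_+-\underline m}\ge0 .$$
Condition (4) is equivalent to
$$\mathbb E_+[n\mathbf 1\{p\ge k\}]\le\frac{\mathbb E_+[\varphi\mathbf 1\{p\ge k\}]}{\mathbb E_+\varphi}\quad\text{for all }k. \tag{16}$$
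This is first-order stochastic dominance between two reweightings of the distribution of $p$. Since $\delta$ is nondecreasing, $\mathbb E_+[\delta\varphi]\ge\mathbb E_+[\varphi]\,\mathbb E_+[\delta n]\ge0$.

*Part 2, necessity.* Suppose (4) fails at $k$. Then $\mu_+>\underline m$, and (16) fails at $k$. Since $\varphi$ is strictly decreasing, the right side of (16) is also strictly less than $\mathbb E_+[\mathbf 1\{p\ge k\}]$. We can therefore choose $d$ so that $\delta=\mathbf 1\{p\ge k\}-d$ satisfies
$$\mathbb E_+\delta>0,\qquad\mathbb E_+[\delta n]>0,\qquad\mathbb E_+[\delta\varphi]<0 .$$

For $\varepsilon_0>0$, the set $X=\{x:p\ge c,\ n(x)<\varepsilon_0\}$ has positive probability. Put
$$\tau=\frac{\mathbb E_+\delta}{\mathbb E_+\mathbf 1_X}\mathbf 1_X,\qquad z=\delta-\tau .$$
Then $z$ is bounded and $\mathbb E_+z=0$. Moreover $\mathbb E_+[zn]\ge\mathbb E_+[\delta n]-\varepsilon_0\mathbb E_+\delta$. For small $\varepsilon_0$ this is positive, and hence $\sigma=\mathbb E_+[zm_1]>0$.

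Ask the adviser for $x$. After success, announce "high" with probability $\frac12+\zeta z(x)$ and "low" otherwise, where $\zeta>0$ is small. The two reputations are $\mu_+\pm2\zeta\sigma$. Type $x$ thus expects $\mu_++\varepsilon z(x)$, where $\varepsilon=4\zeta^2\sigma$. Pay her $\varepsilon\tau(x)$ after success, so that $w_1=\mu_++\varepsilon\delta(p)$.

Define $U$ by (5) with $U(c)=r_S-e(c)$, and let $w_0=(U-pw_1)/(1-p)$. Uniformly in $p$,
$$w_0=\mu_-+\frac{D}{1-c}+O(\varepsilon).$$
For small $\varepsilon$ we can therefore say nothing after failure and pay $w_0-\mu_->0$. Say and pay nothing after safe advice.

Step 1 of Lemma 4 shows that truthful reporting is optimal among launch reports. Strictness of the simple contract means $g+\mu_+>r_S$, so $g+w_1(c)>r_S$ for small $\varepsilon$. The choice between actions is then correct, as in Theorem 1. By (3), the cost is
$$\frac{P_-D}{1-c}+\varepsilon P_+\mathbb E_+[\delta\varphi],$$
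which is strictly below that of the simple contract.

*Part 3.* Without payments, $w_0(p)$ is the expected reputation after failure, and it is nonincreasing by Lemma 2. By (8),
$$\operatorname{Var}_-(\mu)=\operatorname{Cov}_-\big(w_0(p),\,\mathbb E[y\mid p,\ \omega=0]\big)\le0 .$$
So $w_0=\mu_-$ almost surely. Since $w_0=U-pU'$, the function $U$ is affine. Then $w_1$ is constant and equals $\mu_+$, so $U(c)=r_R$. By (15), $V(c)=r_S$. Hence $r_R+e(c)=r_S$, which is $D(c)=0$. ∎
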